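\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\U}{\mathbb U}
\newcommand{\CP}{{\mathbb C}{\bf P}}
\newcommand{\im}{\operatorname{Im}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Question}
\title{Routh--Hurwitz criteria revisited: a dichotomy for root clustering in semialgebraic regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega$ be a semialgebraic subset of the complex plane that equals the interior of its closure. By a Routh--Hurwitz criterion for $\Omega$ we mean a finite system of polynomial inequalities, in the real and imaginary parts of the coefficients of a monic polynomial of degree $n$, that holds exactly when all roots lie in $\Omega$. We characterise geometrically the regions that have a criterion in every degree, with no assumption on their topology or on the singularities of their border. For criteria of this form, this answers the question of Kalman, Gutman and Jury about the largest class of root clustering regions.

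We also prove a dichotomy. Either one system of inequalities suffices for every $n$, or the number of alternative systems needed grows at least exponentially with $n$, even if degenerate polynomials are ignored. The single degree $2\mu$ decides which case occurs, where $\mu$ is the largest multiplicity of a border point. This degree is optimal up to a constant factor. Our existence proof does not give closed formulas for the criteria.
\end{abstract}
\tableofcontents

\section{Introduction}

The Routh--Hurwitz test for the half-plane and the Schur--Cohn test for the disc have the same form: one evaluates several polynomials in the coefficients and checks that all of them are positive. Root clustering theory began with the search for such tests for other regions \cite{Kal,JA}. S.~Gutman and E.~Jury \cite{GJ} posed the problem of finding the largest class of regions with an algebraic criterion.

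G.~Violet \cite{Vio} identified the set of polynomials with all roots in $\Omega$ with a symmetric product of $\Omega$, and deduced its topology from the planar geometry of $\Omega$. We use the same symmetry to decide, again in planar terms, when this set is cut out by one system of inequalities.

A \emph{region} is a non-empty semialgebraic set $\Omega\subsetneq\C$ equal to the interior of its closure. It may be unbounded or disconnected, and any number of its sectors may meet at a point. Let $P_n\cong\R^{2n}$ be the space of monic complex polynomials of degree $n$, and let $S_n(X)\subset P_n$ consist of those with all roots in $X$.

A set is \emph{basic open} if it is defined by finitely many simultaneous strict polynomial inequalities, and \emph{basic closed} if it is so defined by non-strict ones. Let $N_\Omega(n)$ be the least number of basic open sets whose union differs from $S_n(\Omega)$ by a nowhere dense set. Thus $N_\Omega(n)=1$ is a weak form of a criterion, which allows divisions and unresolved degenerate cases, as Routh's array does. Every branching stability test based on signs of rational functions has at least $N_\Omega(n)$ accepting branches.

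Let $F(x,y)$ be the product of the distinct irreducible real polynomials that vanish on arcs of $\partial\Omega$, and put
$$f(z,w)=F\Big(\frac{z+w}{2},\frac{z-w}{2i}\Big).$$

\begin{definition}
The region $\Omega$ is \emph{transformable} if $f(z,\bar w)\neq0$ for all $z,w\in\Omega$.
\end{definition}

This condition is classical. It turns out to be necessary but not sufficient, and the missing condition is local. A \emph{border point} is a point $a\in\CP^1$ in the closure of $\partial\Omega$. Near $a$ we always use the coordinate $z-a$, or $1/z$ if $a=\infty$, and keep the letters $\Omega$ and $f$ for the transformed region and its polynomial. Let $\mu_a$ be the order of vanishing of $f$ at the origin of this coordinate, and put $\mu=\max_a\mu_a$. Then $1\le\mu\le\deg F$. We write $\U_k$ for the group of $k$-th roots of unity.

\begin{definition}\label{obs}
Fix a border point $a$, positive integers $q,m,M$, and a complex polynomial $\varphi(s)$ of degree less than $q$ with $\varphi(0)=0$. The case $\varphi=0$ is allowed. For $|\theta|=1$, let $V(\theta)$ be the open set of those $c\in\C$ for which
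$$\varphi(s)+c's^q\in\Omega$$
holds for all $c'$ near $c$ and all $s\in\theta\R_{>0}$ near $0$. Put $W(\omega)=\bigcap_{\theta^m=\omega}V(\theta)$. These data form an \emph{obstruction of order $mM$} if
\begin{enumerate}
\item[(i)] $W(\omega)\neq\varnothing$ for all $\omega\in\U_{2M}$;
\item[(ii)] $W(\omega)\cap W(-\omega)\neq\varnothing$ for all $\omega\in\U_M$;
\item[(iii)] $W(\omega)\neq W(-\omega)$ for some $\omega\in\U_{2M}$.
\end{enumerate}
\end{definition}

In the simplest case, $\varphi=0$ and $q=M=1$, the set $V(1)$ is the open tangent cone of $\Omega$ at $a$. An obstruction then means two things about regular polygons centred at $a$. The cone contains the vertices of a $2m$-gon, and it contains the vertices of an $m$-gon that cannot be completed to a $2m$-gon inside it.

\begin{theorem}[Regions with criteria]\label{main}
For every region $\Omega$ the following are equivalent.
\begin{enumerate}
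\item For every $n$, the set $S_n(\Omega)$ is defined by at most $2n$ strict polynomial inequalities.
\item For every $n$, the set $S_n(\overline\Omega)$ is basic closed.
\item $N_\Omega(2\mu)=1$.
\item $\Omega$ is transformable and has no obstruction.
\end{enumerate}
In condition 4 it suffices to consider singular border points $a$ and obstructions of order at most $2\mu_a$.
\end{theorem}

\begin{theorem}[Exponential gap]\label{gap}
If a region $\Omega$ violates condition 4, then for every $n$
$$N_\Omega(n)\ \ge\ (3/2)^{\lfloor n/(2\mu)\rfloor}.$$
If $\Omega$ is not transformable, the exponent can be replaced by $\lfloor n/2\rfloor$.
\end{theorem}

So if a subexponential number of alternatives suffices for generic polynomials, then a single system suffices for all polynomials. On the other hand, no degree independent of $\Omega$ can replace $2\mu$.

\begin{theorem}[Late failure]\label{late}
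For every power of two $\ell\ge2$ there is a transformable region with $\mu=3\ell$, a finite union of sectors, for which $S_n(\Omega)$ is basic open exactly when $n<\ell$.
\end{theorem}

The proofs rest on one observation. A real polynomial in the coefficients is symmetric in the roots and, separately, in their conjugates. Hence it does not record which conjugate belongs to which root. Different pairings give different real forms of one complex family of polynomials, and orders of vanishing are the same in all of them. This yields the lower bounds. For the converse we compare four complex conjugations of a field of Puiseux series and linearise the group they generate.

Section 2 reviews earlier work, and Section 3 collects tools from real algebra. Section 4 bounds the order of obstructions. Theorems \ref{gap} and \ref{main} are proved in Sections 5 and 6 respectively. Section 7 contains the proof of Theorem \ref{late}, examples, decidability, and the cases of real coefficients and of matrices.

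\section{Historical review}

R.E.~Kalman \cite{Kal} extended the criteria of Hermite, Hurwitz and Schur--Cohn to a class of algebraic domains. His question about further domains was taken up by E.~Jury and S.~Ahn \cite{JA}. The word ``transformable'' comes from the theory of Gutman and Jury \cite{GJ,Gut}. That theory imposes several conditions on a defining polynomial over $\Omega\times\Omega$, such as non-vanishing or a fixed sign of the real part, and derives explicit matrix criteria for various classes of regions. Non-vanishing also underlies the guardian maps of L.~Saydy, A.~Tits and E.~Abed \cite{STA}, which detect the border of the stable set.

There are also tests of other forms. Those for LMI regions \cite{CG} contain an unknown matrix. J.B.~Lasserre's test \cite{Las} uses moments of the roots. E.~Shamovich and V.~Vinnikov \cite{SV} count roots in quadrature domains by means of a Bezout matrix. Our lower bounds concern descriptions by sign conditions and do not exclude such tests.

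Basic sets were characterised by L.~Br\"ocker and C.~Scheiderer \cite{Bro,Sch,ABR}. The idea of comparing the parity of an order of vanishing on two real pieces of one divisor goes back to an example of S.~{\L}ojasiewicz. C.~Andradas and J.~Ruiz \cite{AR} showed that this obstruction is universal, and Lemma \ref{rankone} below is a form of their result. F.~Acquistapace, F.~Broglia and M.P.~V\'elez gave a test for basicness of planar sets by Puiseux arcs \cite{ABV1}, to which the case $m=M=1$ of Definition \ref{obs} is closely related. They later gave a decision procedure in any fixed dimension \cite{ABV2}. These results treat one set at a time, whereas a root clustering criterion involves all degrees.

\section{Prerequisites: fans and Puiseux series}

A \emph{four-element fan} of a field is a set of four orderings, viewed as sign functions, whose product is $1$. A semialgebraic set $S\subset\R^d$ satisfies the \emph{fan condition} if the following holds for every irreducible real variety $Y\subset\R^d$ and every four-element fan of $\R(Y)$: whenever the generic point of $Y$ lies in $S$ for three of the orderings, it does so for the fourth.

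\begin{theorem}[Br\"ocker, Scheiderer; see {\cite[Ch.~V, VI]{ABR}}]\label{fan}
A semialgebraic set $S\subset\R^d$ is basic open if and only if it satisfies the fan condition and misses the Zariski closure of its boundary. In that case $d$ strict inequalities suffice. It is basic closed if and only if it is closed and satisfies the fan condition.
\end{theorem}

Let $\Bbbk\supset\R$ be a field with two orderings, possibly equal. Let $\alpha_1,\alpha_2$ be the orderings of $\Bbbk((t))$ that extend the first one, with $t>0$ and $t<0$ respectively. Define $\alpha_3,\alpha_4$ in the same way from the second one.

\begin{lemma}\label{rankone}
Suppose that, for all such $\Bbbk$, every point of $\Bbbk((t))^d$ that lies in $S$ for $\alpha_1,\alpha_2,\alpha_3$ lies in $S$ for $\alpha_4$. Then $S$ satisfies the fan condition.
\end{lemma}
\begin{proof}
Take a fan $\beta_1,\dots,\beta_4$ of $\R(Y)$ whose first three orderings lie in $S$. By Br\"ocker's trivialisation theorem \cite[\S5]{Lam}, there is a valuation compatible with all four orderings, on whose residue field they induce at most two orderings. After renumbering the first three, $\beta_1$ and $\beta_2$ induce the same one. Then so do $\beta_3$ and $\beta_4$.

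Resolve singularities so that, in the regular local ring $\mathcal O$ at the centre of the valuation, the coordinates and the polynomials defining $S$ are either zero or units times Laurent monomials in regular parameters $x_1,\dots,x_r$. Write $\widehat{\mathcal O}=\Bbbk_0[[x_1,\dots,x_r]]$ with $\Bbbk_0\supset\R$. Extend the two residue orderings to $\Bbbk=\Bbbk_0(y_1,\dots,y_r)$, giving the indeterminate $y_i$ the signs $\beta_1(x_i)$ and $\beta_3(x_i)$ respectively. Substitute $x_i=y_it^2$ if $\beta_1(x_i)=\beta_2(x_i)$, and $x_i=y_it$ otherwise. For each of our functions and each $j$, its $\beta_j$-sign equals the $\alpha_j$-sign of its image.
\end{proof}

Let $\K\supset\C$ be an algebraic closure of $\Bbbk$. Let $R_1=R_2$ and $R_3=R_4$ be real closures in $\K$ of its two orderings. Let $\LL$ be the field of Puiseux series in $t$ over $\K$, with valuation $v$. For $\gamma\in\Q$ put
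$$t_1^\gamma=t_3^\gamma=t^\gamma,\qquad t_2^\gamma=t_4^\gamma=e^{\pi i\gamma}t^\gamma .$$
The series $\sum c_\gamma t_j^\gamma$ with $c_\gamma\in R_j$ form a real closed field $\mathbf R_j$. It induces $\alpha_j$ on $\Bbbk((t))$, and $\LL=\mathbf R_j(i)$. Denote the corresponding conjugation, imaginary part and modulus by $\tau_j$, $\im_j$ and $|\cdot|_j$. The automorphism
$$g=\tau_1\tau_2=\tau_3\tau_4\colon\quad \sum c_\gamma t^\gamma\mapsto\sum c_\gamma e^{-2\pi i\gamma}t^\gamma$$
fixes $\K$. Let $\widehat G$ be the group generated by $\tau_1,\tau_2,\tau_3$. It contains $\tau_4$ and preserves $v$. Its subgroup $G$ of even words is generated by $g$ and $\tau_1\tau_3$, and fixes $\Bbbk((t))(i)$.

We write $X(R)\subset R(i)$ for the extension of a semialgebraic set $X\subset\C$ to a real closed field $R$, and put $\Omega_j=\Omega(\mathbf R_j)\subset\LL$. The Tarski--Seidenberg transfer principle will be used without comment. The \emph{centre} of $z\in\LL$ is its residue in $\K$ if $v(z)\ge0$, and $\infty$ otherwise. A finite centre of a point of $X(\mathbf R_j)$ lies in $\overline X(R_j)$. Power series can be evaluated at elements of positive valuation. For the expansion of a semialgebraic function, this agrees with the extension of that function.

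\section{Geometry of a border point}

In this section $\Omega$ is transformable. The irreducible factors of $F$ have infinitely many real zeros, so they are irreducible over $\C$. The corresponding factors of $f$ involve both variables. By continuity of roots it follows that
\begin{equation}\label{strong}
f(z,\bar w)\ne0\qquad\text{for } z\in\Omega,\ w\in\overline\Omega .
\end{equation}

Fix a border point $a$ and data $\varphi,q$ as in Definition \ref{obs}. The complement of $V(\theta)$ is the fibre over $r=0$ of the closure of
$$E_\theta=\{(c,r): r>0,\ \varphi(\theta r)+c(\theta r)^q\notin\Omega\}.$$

\begin{lemma}\label{limit}
Let $s=\theta r$, where $r\in\mathbf R_j$ is positive and $v(r)>0$, and let $c\in\K$. Then $c\in V(\theta)(R_j)$ if and only if $\varphi(s)+c's^q\in\Omega_j$ for every $c'\in\LL$ with centre $c$.
\end{lemma}
\begin{proof}
If $(c',r)\in E_\theta$ over $\mathbf R_j$, then $(c,0)\in\overline{E_\theta}$ over $R_j$. Conversely, if $(c,0)\in\overline{E_\theta}$ over $R_j$, curve selection gives an arc in $E_\theta$ ending at $(c,0)$. Parametrise it by its last coordinate and evaluate it at the given $r$.
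\end{proof}

Suppose that $\varphi=bs^\nu+\dots$ is non-zero, with lowest term $bs^\nu$. Let $\bar\varphi$ be the polynomial with conjugate coefficients. For $|\eta|=1$ let $\mathcal R_\eta$ be the set of complex Puiseux series $w(s)$ such that
$$f(\varphi(s),w(s))=0,\qquad w(s)=\bar\varphi(\eta s)+h(\eta s)^q+o(s^q)$$
for some $h\in\C$. Let $H_\eta$ be the set of these numbers $h$. Define the isometries
$$L_{\eta,h}(c)=\overline{h+\eta^{\nu-q}(\bar b/b)\,c}.$$

\begin{lemma}\label{refl}
\begin{enumerate}
\item[(a)] If $\varphi\neq0$ and $h\in H_\eta$, then $L_{\eta,h}(V(\theta))\cap V(\overline{\eta\theta})=\varnothing$ for every $\theta$.
\item[(b)] If $\varphi\ne0$, every point of $\partial V(\theta)$ is fixed by some $L_{\eta,h}$ with $\eta=\theta^{-2}$ and $h\in H_\eta$. This map is a reflection in a line, and it maps $V(\theta)$ into its complement.
\item[(c)] If $\varphi=0$, then $V(\theta)=\theta^{-q}A$, where the open tangent cone $A$ is a union of at most $2\mu_a$ open sectors. The reflection in any line bounding one of these sectors maps $A$ into its complement.
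\item[(d)] Every neighbourhood of a point outside $V(\theta)$ contains an open disc of points $c$ such that $\varphi(s)+c's^q\notin\Omega$ for all $c'$ near $c$ and all small $s\in\theta\R_{>0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Along the ray $\theta\R_{>0}$, an element of $\mathcal R_\eta$ is $\sigma(\varphi(s))$, where $\sigma$ is a Puiseux branch of $f(z,\sigma(z))=0$. We have $\sigma(z)\sim\kappa z$ with $\kappa=\eta^\nu\bar b/b$, so $\sigma'(z)\to\kappa$. For $z=\varphi(s)+(c+o(1))s^q$ this gives
\begin{equation}\label{Lformula}
\overline{\sigma(z)}=\varphi(s')+(L_{\eta,h}(c)+o(1))s'^q,\qquad s'=\overline{\eta s}.
\end{equation}
The points $z$ and $\overline{\sigma(z)}$ cannot both lie in $\Omega$.

(b) Let $B$ be the fibre over $r=0$ of the closure of the set
$$\{(c,r): r>0,\ \varphi(\theta r)+c(\theta r)^q\in\partial\Omega\}.$$
A segment from $\Omega$ to its complement meets $\partial\Omega$, so $\partial V(\theta)\subset B$. For $c\in B$, curve selection gives an arc $z=\varphi(s)+(c+o(1))s^q$ in $\partial\Omega$ with $s\in\theta\R_{>0}$. On this arc $\bar z=\sigma(z)$ for some branch $\sigma$. Since $\bar s=\theta^{-2}s$, we have $\sigma(\varphi(s))\in\mathcal R_{\theta^{-2}}$, and (\ref{Lformula}) shows that $c$ is fixed. An orientation-reversing isometry with a fixed point is a reflection. Now apply (a).

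(c) The sectors are bounded by the rays tangent to the half-branches of $\partial\Omega$. These rays lie on at most $\mu_a$ lines. For the branch $\sigma$ given by a half-branch, $\overline{\sigma(z)}$ is the mirror image of $z$ in the tangent line up to $o(|z|)$. Conclude as in (a).

(d) By (b) and (c), the open set $V(\theta)$ is not dense in any disc centred at a point of its boundary. Also $\dim B\le1$, since $B$ lies in the frontier of a two-dimensional semialgebraic set. So the given neighbourhood contains a disc disjoint from $V(\theta)\cup B$. For $c$ in this disc, a small half-ball around $(c,0)$ in $\{r>0\}$ meets $E_\theta$ and misses its boundary. Hence it lies in $E_\theta$.
\end{proof}

Replacing $\varphi(s)$ by $\varphi(\theta_0s)$, where $|\theta_0|=1$, replaces $W(\omega)$ by $\theta_0^qW(\theta_0^m\omega)$. We call this \emph{rotating the parameter}.

\begin{proposition}[Order of an obstruction]\label{order}
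If a transformable region has an obstruction at $a$, then $\mu_a\ge2$, and there is an obstruction at $a$ of order at most $2\mu_a$.
\end{proposition}
\begin{proof}
We first make two reductions. Write $M=M_0M'$, with $M_0$ a power of two and $M'$ odd. The element $\omega$ in (iii) lies in a coset $\omega'\U_{2M_0}$ with $\omega'\in\U_{M'}$. After rotating the parameter we may therefore assume that $M=M_0$.

Let $e$ be the greatest common divisor of the exponents of $\varphi$, with $e=0$ if $\varphi=0$. Put $k=\gcd(e,q)$ and take $s^k$ as a new parameter. This replaces $m$ by $m/\gcd(k,m)$. The new sets $W'$ satisfy $W(\omega)=W'(\omega^{k'})$, where $k'=k/\gcd(k,m)$. By (iii), $k'$ is odd. Hence $\omega\mapsto\omega^{k'}$ permutes $\U_M$ and $\U_{2M}$, and the new data form an obstruction. So we may also assume that $\gcd(e,q)=1$.

Suppose that $\varphi=0$, so that $q=1$. Each pair $W(\omega),W(-\omega)$ is a rotation of the pair $W(1),W(-1)$, so we may take $M=1$. By (ii), $A$ contains the vertices of a regular $2m$-gon. In particular $A$ is not a half-plane, so $\mu_a\ge2$. If two vertices lay in one sector, its angle would exceed $\pi/m$. Its mirror image would then contain a vertex, contrary to Lemma \ref{refl}(c). Hence $m\le\mu_a$.

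Now let $\varphi\ne0$, and put $n=mM$. By (i), all $V(\theta)$ with $\theta\in\U_{2n}$ are non-empty. By (iii), one of them differs from $\C$. Lemma \ref{refl}(b) gives some $\eta\in\U_n$ with $H_\eta\ne\varnothing$, and then Lemma \ref{refl}(a) gives
\begin{equation}\label{proper}
\varnothing\ne V(\theta)\ne\C\qquad\text{for all }\theta\in\U_{2mM}.
\end{equation}
This step did not use the two reductions. Applying Lemma \ref{refl}(b) again, we see that $\mathcal R_\eta\neq\varnothing$ for all $\eta\in\U_n$. Sets $\mathcal R_\eta$ with different values of $\eta^e$ are disjoint. Their union has at most $\mu_a$ elements, because $f(z,w)=0$ has at most $\mu_a$ roots $w=O(z)$. If $\gcd(n,e)=1$, we obtain $n\le\mu_a$.

If $\gcd(n,e)>1$, then $d=\gcd(2m,e)>1$, since $M$ is a power of two. Let $\theta\in\U_n$ and $\eta=\theta^{-2}$. By (ii), there is a point $c$ lying in $V(\zeta\theta)=\zeta^{-q}V(\theta)$ for all $\zeta\in\U_d$. Thus $c\,\U_d\subset V(\theta)$. If $H_\eta=\{0\}$, Lemma \ref{refl}(b) would make $V(\theta)$ an open half-plane bounded by a line through $0$, which cannot contain $c\,\U_d$. So $H_\eta$ contains some $h\neq0$.

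The substitutions $s\mapsto\zeta s$ with $\zeta\in\U_e$ preserve $\mathcal R_\eta$ and multiply $h$ by $\zeta^q$. Hence $|\mathcal R_\eta|\ge e\ge2$. As $\theta$ runs over $\U_n$, the number $\eta^e$ takes at least $n/(2e)$ values. Therefore $n/2\le\mu_a$.

Finally, if $\mu_a=1$, these counts force $n=1$ and $|\mathcal R_1|=1$. Then $V(1)$ and $V(-1)$ are half-planes bounded by the same line. By (ii) they coincide, contrary to (iii).
\end{proof}

\section{Walls and the number of alternatives}

Regard $P_k$ as the set of real points $(p,\bar p)$ of the complex space $P_k\times P_k$. Real polynomials on $P_k$ extend to complex polynomials on this space.

\begin{definition}
A \emph{wall of degree $k$} for $\Omega$ consists of an irreducible complex affine variety $X$, a dominant morphism $\Pi\colon X\times\C\to P_k\times P_k$, and Zariski dense subsets $X_1,X_2\subset X$, with the following properties. For $x\in X_1\cup X_2$ and real $t$, the point $\Pi(x,t)$ is real. For small real $t\neq0$,
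\begin{itemize}
\item if $x\in X_1$, then $\Pi(x,t)\in S_k(\Omega)$ exactly when $t>0$;
\item if $x\in X_2$, then $\Pi(x,t)\in S_k(\Omega)$ for both signs of $t$.
\end{itemize}
\end{definition}

\begin{proposition}\label{count}
If $\Omega$ has a wall of degree $k$, then $N_\Omega(n)\ge(3/2)^{\lfloor n/k\rfloor}$.
\end{proposition}
\begin{proof}
Let $B_1,\dots,B_N$ be non-empty basic open sets whose union differs from $S_n(\Omega)$ by a nowhere dense set. Let $\mathcal Q$ consist of their defining polynomials and of one non-zero polynomial vanishing on that difference. Put $l=\lfloor n/k\rfloor$. Choose $p_0\in S_{n-kl}(\Omega)$ so that no $Q\in\mathcal Q$ vanishes identically on $p_0P_{kl}$, and consider the product
$$p=p_0\,\Pi(x_1,t_1)\cdots\Pi(x_l,t_l).$$
By dominance, each $Q(p)$ is a non-zero polynomial in $t_1,\dots,t_l$ whose coefficients are regular functions on $X^l$. Let $c_Q(x)t^{e(Q)}$ be its lexicographically lowest term. Define subgroups of $\{\pm1\}^l$ by
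$$K_j=\{\sigma:\sigma^{e(Q)}=1\text{ for all $Q$ defining }B_j\},\qquad \Gamma_T=\{\sigma:\sigma_i=1\text{ for }i\notin T\},$$
where $T\subset\{1,\dots,l\}$. The groups $K_j$ do not depend on $T$.

Fix $T$. By Zariski density and irreducibility, we can choose $x_i\in X_2$ for $i\in T$ and $x_i\in X_1$ for $i\notin T$ so that all $c_Q(x)$ are non-zero. Put $t_i=\sigma_i\varepsilon_i$, where $0<\varepsilon_1\ll\dots\ll\varepsilon_l\ll1$. Then $p$ is a real point, and $Q(p)$ has the sign of $c_Q(x)\sigma^{e(Q)}$.

It follows that the set of $\sigma$ for which $p\in B_j$ is empty or a coset of $K_j$. The union of these sets is the set of $\sigma$ for which $p\in S_n(\Omega)$, which is $\Gamma_T$. Hence
$$2^{|T|}\le\sum_{j\colon K_j\subset\Gamma_T}|K_j|.$$
Let $T_j$ be the smallest set with $K_j\subset\Gamma_{T_j}$. Then $|K_j|\le2^{|T_j|}$, and the index $j$ occurs on the right for exactly $2^{l-|T_j|}$ sets $T$. Summing over all $T$ gives $3^l\le N2^l$.
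\end{proof}

\begin{lemma}\label{wall2}
A region that is not transformable has a wall of degree $2$.
\end{lemma}
\begin{proof}
Some irreducible component $C$ of $\{f=0\}$ contains a point $(z,w)$ with $z,\bar w\in\Omega$. Let $X=C\times C\times\C^4$, with points $x=((z_1,w_1),(z_2,w_2),\xi)$. Let $\Pi(x,t)$ be the pair of monic quadratics with roots
$$\{z_1+t\xi_1,\ z_2+t\xi_2\}\quad\text{and}\quad\{w_1+t\xi_3,\ w_2+t\xi_4\}.$$
This morphism is dominant.

Define $X_1$ by $w_i=\bar z_i$, $\xi_3=\bar\xi_1$, $\xi_4=\bar\xi_2$, with $z_1,z_2$ on a smooth arc of $\partial\Omega$ belonging to $C$, and with $\xi_1,\xi_2$ pointing transversally into $\Omega$. Define $X_2$ by $w_1=\bar z_2$, $w_2=\bar z_1$, $\xi_3=\bar\xi_2$, $\xi_4=\bar\xi_1$, with $z_1,z_2\in\Omega$. Each of these sets contains an open piece of the fixed locus of an antiholomorphic involution of $X$ at a smooth point. So both are Zariski dense. The remaining properties are immediate.
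\end{proof}

\begin{lemma}\label{wallobs}
A transformable region with an obstruction of order $mM$ at $a=0$ has a wall of degree $mM$.
\end{lemma}
\begin{proof}
Take as parameters a real number $x$ and complex polynomials $c_0(y),\dots,c_{m-1}(y)$ of degree less than $M$. They form a real affine space; let $X$ be its complexification. Consider
$$\prod_{y^M=x}\ \prod_{s^m=yt}\Big(z-\varphi(s)-\sum_{j=0}^{m-1}c_j(y)s^{q+j}\Big).$$
By symmetry, the coefficients of this polynomial in $z$ are polynomials in $t$ and the parameters. They define $\Pi$. For fixed $x,t\ne0$, interpolation shows that the $mM$ roots can be prescribed arbitrarily, so $\Pi$ is dominant. For $x\neq0$ the $M$ values $c_0(y)$ can also be prescribed arbitrarily.

Let $X_2$ be given by $x>0$ and $c_0(y)\in W(y/|y|)\cap W(-y/|y|)$ for all $y$ with $y^M=x$. By (ii), this is a non-empty open set of real parameters. On it all roots lie in $\Omega$ for small $t$ of either sign.

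By (iii), there are $\omega_0\in\U_{2M}$ and $\theta$ with $\theta^m=-\omega_0$ such that $W(\omega_0)\not\subset V(\theta)$. Choose a disc $\Delta\subset W(\omega_0)$ as in Lemma \ref{refl}(d). Let $X_1$ be given by the conditions that $x$ has the sign $\omega_0^M$, that $c_0(y)\in W(y/|y|)$ for all $y$, and that $c_0(y)\in\Delta$ when $y/|y|=\omega_0$. By (i), this is also a non-empty open set of real parameters. On it all roots lie in $\Omega$ for small $t>0$, while for small $t<0$ one root does not.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
If $\Omega$ is not transformable, combine Lemma \ref{wall2} with Proposition \ref{count}. Otherwise Proposition \ref{order} gives an obstruction of order at most $2\mu$. Translations and the inversion induce birational maps of $P_n$, so they do not change $N_\Omega(n)$. We may therefore assume $a=0$ and apply Lemma \ref{wallobs} and Proposition \ref{count}.
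\end{proof}

\section{Existence of criteria}

We use the notation of Section 3.

\begin{proposition}[The fourth conjugation]\label{fourth}
Let $\Omega$ be transformable and have no obstruction. Let $z\in\LL$ have a finite $\widehat G$-orbit, and put $Z=Gz$. If $Z\subset\Omega_j$ for $j=1,2,3$, then $z\in\Omega_4$. The same holds with $\overline\Omega$ in place of $\Omega$.
\end{proposition}

The proof occupies most of this section. Assume $Z\subset\overline\Omega_j$ for $j\le3$, and let $z_0$ be the centre of $z$. If $z_0\in\CP^1$ is not a border point, then all finite points near $z_0$ lie in $\Omega$, and $z\in\Omega_4$. If $z_0$ is a border point, we pass to the local coordinate there; this change commutes with $G$.

The set $Z^*=\tau_jZ$ is $G$-invariant and does not depend on $j$. Put
$$\Xi=\{w\in\LL: f(w,z^*)=0\text{ for some }z^*\in Z^*\},\qquad \delta=\max_{w\in\Xi}v(z-w),$$
with $\delta=-\infty$ if $\Xi$ is empty. The set $\Xi$ is finite and $G$-invariant, so all points of $Z$ give the same $\delta$. No ordering enters its definition. By (\ref{strong}),
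\begin{equation}\label{outside}
\Xi\cap\Omega_j=\varnothing\qquad(j=1,2,3).
\end{equation}
A point of $Z\cap\partial\Omega_j$ belongs to $\Xi$. So for all $j\le3$ we have $Z\subset\Omega_j$ if $\delta<\infty$, and $Z\subset\partial\Omega_j$ if $\delta=\infty$. We must show that $z\in\Omega_4$ in the first case and $z\in\overline\Omega_4$ in the second.

\begin{lemma}\label{moving}
This holds if $z_0\in\K\setminus\C$.
\end{lemma}
\begin{proof}
If $z_0\in\Omega(R_3)$, then $z\in\Omega_4$. So suppose that $z_0\in\partial\Omega(R_3)$.

Whenever $z_0\in\partial\Omega(R_j)$, it is a non-singular point of the curve $F=0$, because the singular points lie in $\C$. A regular parametrisation of the curve over $R_j$ gives a series $\psi_j\in\K[[u]]$ with $\psi_j(0)=z_0$ and $\psi_j'(0)\ne0$. It maps the elements of positive valuation bijectively onto the elements with centre $z_0$, and it preserves valuations of differences. We orient it so that $\psi_j(u)\in\Omega_j$ means $\im_ju>0$, and $\psi_j(u)\in\partial\Omega_j$ means $\im_ju=0$. We take $\psi_3=\psi_4$, and $\psi_1=\psi_2$ when these are defined.

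Let $j\le3$ and let $z'=\psi_j(u)$ be a point of $Z$ with centre $z_0$. The point $w=\psi_j(\tau_ju)$ satisfies $f(w,\tau_jz')=0$ and $v(z'-w)=v(\im_ju)$. By (\ref{outside}), every point of $\Xi$ with centre $z_0$ is $\psi_j(u')$ with $\im_ju'\le0\le\im_ju$, so $v(u-u')\le v(\im_ju)$. Hence
\begin{equation}\label{depth}
v(\im_ju)=\delta .
\end{equation}
Taking $j=3$ gives $\delta>0$. Thus $\Xi$ has a point with centre $z_0$, and (\ref{outside}) forces $z_0\in\partial\Omega(R_1)$. Write $z=\psi_1(u_1)=\psi_3(u_3)$. The automorphism $g$ commutes with both series.

If $\delta=\infty$, then $u_1$ is fixed by $\tau_1$ and $\tau_2$. So $g$ fixes $z$ and $u_3$. Since $\tau_3$ fixes $u_3$, so does $\tau_4$, and $z\in\partial\Omega_4$.

If $\delta<\infty$, write $u_1=\sum c_\gamma t^\gamma$, and apply (\ref{depth}) with $j=1,2$ to all points $g^lz$. We find that, for every integer $l$, the element $c_\gamma e^{\pi il\gamma}$ of $R_1(i)$ is real for $\gamma<\delta$ and has positive imaginary part for $\gamma=\delta$. So the exponents of $u_1$ below $\delta$ are integers. Summing over a period in $l$ shows that $\delta$ is an even integer. The exponents of $u_3=\psi_3^{-1}(\psi_1(u_1))$ below $\delta$ are then integers too. Passing from $t_3$ to $t_4$ changes their coefficients only by signs, and leaves the coefficient at $\delta$ unchanged. By (\ref{depth}) for $j=3$, we get $\im_4u_3>0$.
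\end{proof}

From now on the centre is the border point $0$. If $z=0$ there is nothing to prove, so let $\gamma=v(z)\in\Q_{>0}$.

\begin{lemma}[Normal form of a root]\label{normal}
There is a non-zero $s\in\LL$ with $v(s)>0$ and $\tau_js\in\C s$ for all $j$, with the following properties.
\begin{enumerate}
\item[(a)] If $\delta=\infty$, then $z=\varphi(s)$ for some $\varphi\in\C[[s]]$.
\item[(b)] If $\delta<\infty$, then $q=\delta/v(s)$ is a positive integer and
$$v\big(z-\varphi(s)-cs^q\big)>\delta$$
for some $c\in\K$ and some $\varphi\in s\C[s]$ of degree less than $q$. Moreover, for $z'\in Z$ and $j\le3$, the ball $\{y:v(y-z')>\delta\}$ lies in $\Omega_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parametrise each half-branch of $\partial\Omega$ at $0$ as $\beta(r)^D$, $r>0$, where $D$ is a common integer and $\beta$ is a complex power series of order one. Then $f(\beta(r)^D,\bar\beta(r)^D)=0$ identically. Fix $u\in\LL$ with $u^D=z$. For $\zeta\in\U_D$ and $r'=\beta^{-1}(\zeta u)$, we have $\tau_jz=\bar\beta(\tau_jr')^D$. Hence
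\begin{equation}\label{mirror}
w=\beta(\tau_jr')^D\in\Xi .
\end{equation}
Since $v(w)=\gamma$, this gives $\delta\ge\gamma$.

Suppose that $y\in\partial\Omega_j$ and $\rho=v(z-y)>\gamma$. Write $y=\beta(r)^D$ with $r\in\mathbf R_j$. For a suitable $\zeta$ we have $v(r'/r-1)=\rho-\gamma$. As $\tau_jr=r$, it follows that $v(\tau_jr'/r'-1)\ge\rho-\gamma$. This has two consequences. First, the point (\ref{mirror}) satisfies $v(z-w)\ge\rho$, so $\rho\le\delta$. Second,
\begin{equation}\label{approx}
\tau_ju=\zeta\,\bar\beta\big(\beta^{-1}(\zeta u)\big)(1+\epsilon),\qquad v(\epsilon)\ge\rho-\gamma .
\end{equation}
By the first, the ball in (b) around $z$ misses $\partial\Omega_j$. Being convex, it lies in $\Omega_j$. The same argument applies to every $z'\in Z$.

If $\delta=\gamma$, take $s=t^\gamma$, $q=1$ and $\varphi=0$.

Let $\delta>\gamma$. By (\ref{outside}), for each $j\le3$ the segment from $z$ to a nearest point of $\Xi$ meets $\partial\Omega_j$. So (\ref{approx}) holds with $\rho=\delta$. Let $\mathcal A$ be the set of elements $\psi(u)(1+\epsilon)$, where $\psi$ is a complex power series of order one and $v(\epsilon)\ge\delta-\gamma$. By (\ref{approx}), $\mathcal A$ is invariant under $\tau_1,\tau_2,\tau_3$, hence under $\widehat G$.

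We now use the classical averaging argument of H.~Cartan. The orbit of $u$ is finite, so $\widehat G$ acts through a finite group $H$ on the field generated by $\C$ and this orbit. For $h\in H$ let $\chi(h)\in\C^*$ be the centre of $h(u)/u$. Then $\chi(hh')=\chi(h)\,h(\chi(h'))$. Consequently
$$s=\frac1{|H|}\sum_{h\in H}\chi(h)^{-1}h(u)$$
satisfies $h(s)=\chi(h)s$ for all $h$. Every summand lies in $\mathcal A$ and has the same leading term as $u$, so $s=\psi(u)(1+\epsilon)\in\mathcal A$. Inverting the series $\psi$ gives
$$v\big(z-\psi^{-1}(s)^D\big)\ge\delta .$$
This proves (a). For (b), replace $s$ by a root of $s$ so that $\delta/v(s)$ is an integer. This preserves the property $\tau_js\in\C s$. Then truncate the series below the exponent $q$.
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{fourth}]
Put $\theta_j=s/|s|_j$. Since $\theta_j^2=s/\tau_js$, each $\theta_j$ is a complex number of modulus one. Multiplying $s$ by a constant, we may assume $\theta_1=1$. Comparing leading terms gives
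$$\theta_2=\lambda,\qquad\theta_4=\lambda\theta_3,\qquad\text{where }\lambda=e^{-\pi iv(s)}.$$
The group $G$ acts on $s$ through a character $\chi$ with finite image, and $\chi(\tau_1\tau_j)=\theta_j^2$. Let $m$ be the order of $\chi(g)=\lambda^2$, and write $\chi(G)=\U_{mM}$. All $\theta_j$ then lie in $\U_{2mM}$.

Suppose that $\delta=\infty$. Let $r$ be a positive element of $\mathbf R_j$ with $v(r)>0$. The sign of a real polynomial at $\varphi(\theta r)$ is the sign of the leading coefficient of a real power series in $r$. So the condition $\varphi(\theta r)\in\partial\Omega_j$ depends only on $\theta$. Since $Z=\{\varphi(\zeta s):\zeta\in\U_{mM}\}$, it holds on the cosets $\theta_j\U_{mM}$ for $j\le3$. The group $\U_{2mM}/\U_{mM}$ has order two, so one of these three cosets contains $\theta_4=\theta_2\theta_3$. Hence $z\in\partial\Omega_4$.

Suppose that $\delta<\infty$, and form the sets $W$ from $\varphi,q,m$. Let $h\in G$ and $l\in\Z$. Since $g$ fixes $c$, the point $hg^lz$ agrees with
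$$\varphi(s')+h(c)s'^q,\qquad s'=\chi(h)\lambda^{2l}s,$$
up to terms of valuation greater than $\delta$. As $\lambda^{2l}$ runs over $\U_m$, Lemmas \ref{normal}(b) and \ref{limit} give
\begin{equation}\label{key}
h(c)\in W\big(\chi(h)^m\theta_j^m\big)(R_j)\qquad(h\in G,\ j=1,2,3).
\end{equation}
Here $\chi(h)^m$ runs over $\U_M$. Put $\omega_0=\theta_3^m\in\U_{2M}$. Then $c\in W(\omega_0)(R_3)$. By Lemma \ref{limit} and the equality $R_4=R_3$, it is enough to prove that $W(\omega_0)=W(\lambda^m\omega_0)$.

This is trivial if $\lambda^m=1$, so let $\lambda^m=-1$. Since $R_1=R_2$, (\ref{key}) with $j=1,2$ gives condition (ii) of Definition \ref{obs}. If $\omega_0\notin\U_M$, then $\U_{2M}=\U_M\cup\omega_0\U_M$, and (\ref{key}) with $j=1,3$ gives condition (i). As there is no obstruction, $W(\omega_0)=W(-\omega_0)$. If $\omega_0\in\U_M$, then $W(\omega_0)$ meets $W(-\omega_0)$. Were these sets different, rotating the parameter by $\theta_3$ would give an obstruction with $M=1$.
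\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Each of conditions 1 and 2 implies condition 3. Condition 3 implies condition 4 by Theorem \ref{gap}.

Assume condition 4. A point of $\Bbbk((t))^{2n}$ is a monic polynomial over $\Bbbk((t))(i)$. Its roots have finite $\widehat G$-orbits and are permuted by $G$. By Proposition \ref{fourth} and Lemma \ref{rankone}, both $S_n(\Omega)$ and $S_n(\overline\Omega)$ satisfy the fan condition. The second set is closed. The product $\prod_{j,k}f(z_j,\bar z_k)$, taken over all pairs of roots, is a real polynomial on $P_n$. It vanishes on the boundary of $S_n(\Omega)$ and, by transformability, nowhere on $S_n(\Omega)$. Theorem \ref{fan} now gives conditions 1 and 2.

The last assertion of the theorem is Proposition \ref{order}.
\end{proof}

\section{Examples and other stability problems}

\begin{proof}[Proof of Theorem \ref{late}]
Choose a small $\varepsilon>0$ such that $1,\pi,\varepsilon$ are linearly independent over $\Q$. Let $\Omega$ be the union of the two families of sectors
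$$0<\arg z-k\pi/\ell<\varepsilon,\qquad 0<\arg z-1-2k\pi/\ell<\varepsilon\qquad(k\in\Z).$$
The curve $F=0$ consists of $3\ell$ lines through $0$, so $\mu=3\ell$. Modulo $\pi/\ell$, the arguments of points of $\Omega$ fill $(0,\varepsilon)\cup(1,1+\varepsilon)$. For small $\varepsilon$ this set is disjoint from its mirror images in its four endpoints. Hence $\Omega$ is transformable.

The data $\varphi=0$, $q=M=1$, $m=\ell$ form an obstruction at $0$. Indeed, a point of the first family lies in $W(1)\cap W(-1)$, and a point of the second lies in $W(1)\setminus W(-1)$. By Lemma \ref{wallobs} and Proposition \ref{count}, $N_\Omega(n)>1$ for $n\ge\ell$.

Now let $n<\ell$. The argument of Section 6 applies once we show that the data arising there from an orbit $Z$ with $|Z|\le n$ never form an obstruction. By Proposition \ref{order}, only the centres $0$ and $\infty$ matter, and the picture at $\infty$ is the mirror image of that at $0$.

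If $\delta=\gamma$, then $\varphi=0$, $q=M=1$ and $c\neq0$. The points $g^lz$ have $m$ different leading terms, so $m\le n<\ell$. Condition (ii) says that $\Omega$ contains the vertices of a regular $2m$-gon. For small $\varepsilon$ this forces $m\mid\ell$, and hence $2m\mid\ell$. But then $\Omega$ is invariant under $\U_{2m}$, and (iii) fails.

If $\delta>\gamma$, we can take $D=1$ and all the series $\beta,\psi$ linear in Lemma \ref{normal}. Thus $\varphi=bs^\nu$. For an obstruction, (\ref{proper}) shows that all directions $b\theta^\nu$ with $\theta\in\U_{2mM}$ lie on $\partial\Omega$. They differ by rational multiples of $\pi$, so $\Omega$ lies on the same side of all of them. Therefore
$$V(\theta)=\{c:\pm\im(c\,\theta^{q-\nu}/b)>0\}$$
with a fixed sign. Condition (ii) now forces $2m\mid q-\nu$, and again (iii) fails.
\end{proof}

\begin{example}
The following regions are not transformable, so they satisfy $N_\Omega(n)\ge(3/2)^{\lfloor n/2\rfloor}$.
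\begin{enumerate}
\item A union of two disjoint discs. Inversion in the first circle maps the second disc into the first.
\item The exterior of an ellipse that is not a circle. The curve $f=0$ is $z=Au+B/u$, $w=Bu+A/u$ with $A>B>0$, and both coordinates are large for large $u$.
\item The smooth convex region $x^6+y^6<1$. Here $f(z,z)=z^6-1$, and both points $e^{\pm\pi i/3}$ lie in the region.
\end{enumerate}
\end{example}

\begin{proposition}\label{conseq}
Let $\Omega$ be a region.
\begin{enumerate}
\item If $\Omega$ is defined over the real algebraic numbers, the conditions of Theorem \ref{main} are decidable.
\item The number $N_\Omega(n)$ is unchanged if polynomials are replaced by complex $n\times n$ matrices and roots by eigenvalues.
\item Let $\Omega$ be symmetric about the real axis, and consider real monic polynomials. If the conditions of Theorem \ref{main} hold, there is a criterion in every degree. Otherwise at least $(3/2)^{\lfloor n/(4\mu)\rfloor}$ alternatives are needed in every degree $n$ in which a real polynomial with all roots in $\Omega$ exists.
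\item For fixed $\Omega$, $N_\Omega(n)\le 2^{O(n\log n)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Basicness of a given semialgebraic set is decidable \cite{ABV2}. Apply this to $S_{2\mu}(\Omega)$.

2. In one direction, compose with the characteristic polynomial. In the other, restrict to a generic conjugate of the family of companion matrices.

3. Criteria restrict to real polynomials. Conversely, pull a real description back along $p\mapsto p\,\bar p\,p_0$. Here $p\in P_{\lfloor n/2\rfloor}$, and $p_0$ is $1$ or a generic real linear factor with its root in $\Omega$. Then apply Theorem \ref{gap}.

4. The roots of $p$ are the real points of the $n^2$-dimensional algebra defined by the real and imaginary parts of $p(x+iy)$. Whether they all lie in $\Omega$ is determined by the signatures of a bounded number of Hermite trace forms on this algebra \cite{BPR}. By Descartes' rule, these signatures are determined by the signs of $O(n^2)$ polynomials of degree $n^{O(1)}$ on $P_n$. By Warren's bound \cite{War}, those that are not identically zero have $2^{O(n\log n)}$ strict sign patterns.
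\end{proof}

Thus the exponent in Theorem \ref{gap} has the right order in $n$ up to a logarithmic factor. In the positive case, Theorem \ref{fan} bounds the number of inequalities but not their degrees. This leaves the following problem.

\begin{problem}
Let $\Omega$ be transformable and have no obstruction. Can $S_n(\Omega)$ be defined by an explicit system of inequalities whose degrees grow polynomially in $n$, as those of the Hurwitz determinants do?
\end{problem}

\end{document}
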